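\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Li}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\crit}{crit}
\allowdisplaybreaks

\title{\bf A computational threshold for the likelihood of matrix-variate integer-valued autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a matrix-variate integer-valued autoregression is a sum over an unobserved count matrix, and the model has therefore been fitted by least squares. This paper locates, up to polylogarithmic factors, the count level at which the likelihood becomes computable. We take independent Poisson innovations with means at least $\lambda$, apply the left thinning first, and let $\beta\ge1$ bound the column sums of the right coefficient matrices. If $\lambda$ exceeds $\beta$ by a polylogarithmic factor, a randomized algorithm evaluates the likelihood to any inverse-polynomial relative error, in time polynomial in the dimensions, the series length and the counts. It may decline an input, but rarely does so on data generated at the parameter being evaluated. If $\lambda$ may fall below $\beta$ by a logarithmic factor, no polynomial-time algorithm comes within a factor of two on such data, under the learning with errors assumption. The main tool is a corrected saddlepoint approximation whose error bound does not depend on the dimension.
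\end{abstract}

\section{Introduction}

Counts that are classified in two ways and recorded over time, such as offences by type and district, form a matrix-variate integer-valued time series. Real-valued matrix series are often described by the matrix autoregressive (MAR) model of \citet{Chen2021}, and count series by thinning operators \citep{Steutel1979,Alosh1987,Latour1997}. \citet{Xu2025} joined the two ideas through a left and a right matricial thinning operator, and called the result the MAT-INAR($p$) model. Negative binomial and signed versions followed \citep{Liu2026,Cui2026}.

The projection and least squares estimators of these papers use the conditional mean, which the count model shares with the continuous MAR model. What distinguishes the count model is its distribution, and this has been hard to use. \citet{Xu2025}, for instance, base order selection on a residual sum of squares in place of the likelihood. The obstacle is familiar in the field. It led \citet{Pedeli2013} to composite likelihood for vector models, and \citet{Pedeli2015} to the saddlepoint approximation of \citet{Daniels1954} for models of high order. Under two-sided thinning, the direct formula for one transition probability has exponentially many terms in the number of columns.

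The available approximation theory does not remove this obstacle. Classical results for saddlepoint likelihoods keep the dimension fixed \citep{Goodman2022}. General error bounds for high-dimensional Laplace and saddlepoint expansions require the dimension to be smaller than the large parameter, which here is the count level \citep{Shun1995,Tang2025,Katsevich2026}. Spectral guarantees for Markov chain methods require the matrix of interactions among the latent variables to have a small operator norm \citep{Eldan2022}. That fails when many latent variables affect the same cells.

Two questions arise. The first is whether the likelihood of a large model can be computed accurately in polynomial time. The second is whether the remaining cases are intrinsically hard. We answer both for independent Poisson innovations. Let $\lambda$ be the smallest innovation mean, let $\beta\ge1$ bound the column sums of the right coefficient matrices, and let $N$ be the size of the input, with counts written in unary.
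\begin{itemize}
\item If $\lambda\ge C\beta\log^6(N/\eta)$, the log-likelihood can be computed within $\eta$ in randomized time polynomial in $N$ and $1/\eta$ (Theorem~\ref{thm:alg}). The algorithm checks its own validity at any parameter value. The check succeeds with high probability when the data come from that value. No further condition on the coefficients is needed, not even stationarity, and the dimensions may be far larger than $\lambda$.
\item If only $\lambda\ge\beta/(400\log n)$ is assumed, where $n$ is the number of columns, then a factor-two approximation on stationary data from the model would break the learning with errors assumption (Theorem~\ref{thm:hard}).
\end{itemize}
The threshold has a simple reading. One unobserved individual adds about $\beta$ counts to cells whose noise variance is at least $\lambda$. The likelihood is computable when each individual, taken alone, is below the noise level. The combined effect of all individuals may be arbitrarily strong.

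The algorithm rests on Theorem~\ref{thm:saddle}, a saddlepoint expansion for sums of independent small vectors in any dimension. The formal series is not new. It is the effective action of field theory \citep{Etingof2024}, it is related to the expansion of \citet{Plefka1982}, and its first correction is the penalty of \citet{Firth1993}. Our contribution is the error bound. We show that the truncated series almost satisfies the convolution identity when one summand is added, so that by positivity the errors merely add up. Lattice samplers also treat one short vector at a time \citep{Gentry2008}, and the role of bridges in bounding graph sums is known from \citet{Mingo2012}.

Section~\ref{sec:model} describes the model and its likelihood. Section~\ref{sec:saddle} presents the saddlepoint approximation, and Section~\ref{sec:alg} applies it to the model. Section~\ref{sec:hard} gives the hardness results, and Section~\ref{sec:con} concludes. The proofs are in the Supplement Material that follows the references.

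\section{The MAT-INAR($p$) process and its likelihood}\label{sec:model}

\subsection{Matricial thinning operators and the model}

Let $a\circ y$ denote a binomial variable with $y$ trials and success probability $a$. For $A\in[0,1]^{m\times m}$, $B\in[0,1]^{n\times n}$ and $m\times n$ count matrices $Y$ and $Z$, put
\[
(A\circ_LY)_{ih}=\sum_{r=1}^m a_{ir}\circ y_{rh},\qquad
(Z\circ_RB^\top)_{ij}=\sum_{h=1}^n b_{jh}\circ z_{ih}.
\]
The MAT-INAR($p$) process is
\begin{equation}\label{model}
Y_t=\sum_{l=1}^p(A_l\circ_LY_{t-l})\circ_RB_l^\top+\mathcal E_t .
\end{equation}
All thinnings are performed independently. Throughout, the entries of the $\mathcal E_t$ are independent Poisson variables with means $\Lambda_{ij}$, independent of the thinnings and of the past. Define
\[
\lambda=\min_{i,j}\Lambda_{ij},\qquad
\beta=\max\Big\{1,\ \max_{l,h}\sum_{j=1}^n b^{(l)}_{jh}\Big\}.
\]

\begin{remark}
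The brackets in (\ref{model}) matter. If the right operator acts first, our results apply after transposition. The vector model of \citet{Latour1997} with coefficients $B_l\otimes A_l$ has the same conditional mean as (\ref{model}), but in general a different law. Its cells are conditionally independent, whereas cells in one row of (\ref{model}) share the unobserved counts $A_l\circ_LY_{t-l}$.
\end{remark}

\subsection{The likelihood}

We study the conditional likelihood $\Li=P(Y_{p+1},\dots,Y_T\mid Y_1,\dots,Y_p)$. Given the past, the rows of $Y_t$ are independent. Hence $\Li$ is a product of $m(T-p)$ row probabilities.

Fix a time $t$ and a row $i$, and write $\lambda_j=\Lambda_{ij}$. Number the individuals counted in $Y_{t-1},\dots,Y_{t-p}$ by $u=1,\dots,U$. The row has the law of
\begin{equation}\label{row}
W=X+\xi_1+\dots+\xi_U,
\end{equation}
where the summands are independent and $X$ has independent Poisson($\lambda_j$) coordinates. If $u$ lies in cell $(r,h)$ at lag $l$, its \emph{family} is $\xi_u=\chi_0(\chi_1,\dots,\chi_n)^\top$. Here the $\chi$'s are independent Bernoulli variables, with means $a^{(l)}_{ir}$ for $\chi_0$ and $b^{(l)}_{jh}$ for $\chi_j$. Let $f_u$ and $f$ be the mass functions of $\xi_u$ and $W$. The task is to evaluate $f(w)$ at the observed row $w$.

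The parameters are rational. An input has \emph{size at most $N$}, where $N\ge2$, if $N$ bounds $m$, $n$, $T$, the total count in the sample, the entries of $\Lambda$ and the bit length of each parameter.

\section{Corrected saddlepoint approximation}\label{sec:saddle}

\subsection{The approximation}

We build functions on $\R^d$ from three kinds of \emph{components}.
\begin{enumerate}
\item[(i)] A Gaussian component is a convex quadratic function. It has no jumps.
\item[(ii)] A Poisson component is $ae^{\theta^\top v}$ plus a constant, with $a>0$. Its \emph{jump} is $v$.
\item[(iii)] A finite component is $\kappa(\theta)=\log\sum_\xi f(\xi)e^{\theta^\top\xi}$, where $f\ge0$ has finite nonempty support. Its \emph{jumps} are the differences of support points.
\end{enumerate}

Let $K$ be a nonnegative combination of components with positive definite Hessian $H=\nabla^2K$. Put
\[
\Gamma_1[K]=-\tfrac12\log\det(2\pi H).
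\]
To define the higher corrections, take $J$ vertices, of which the $i$th has $r_i$ labelled legs. A pairing $G$ of all the legs defines a multigraph, possibly with loops. Its \emph{value} is obtained by placing the tensor $\nabla^{r_i}K$ at vertex $i$, placing $-H^{-1}$ on each edge, and summing over all indices. For $\ell\ge2$ let
\begin{equation}\label{gamma}
\Gamma_\ell[K]=\sum_{J\ge1}\frac1{J!}\sum_{\substack{r_1,\dots,r_J\ge3\\ \sum_i(r_i-2)=2\ell-2}}\frac1{r_1!\cdots r_J!}\sum_G{\rm value}(G).
\end{equation}
The last sum runs over the pairings that are connected and \emph{bridgeless}, meaning that no single edge disconnects them. These graphs have cycle rank $\ell$, the cycle rank being the number of edges minus the number of vertices plus one.

For a given order $k\ge1$, define
\begin{equation}\label{saddle}
\Gamma[K]=K+\sum_{\ell=1}^k\Gamma_\ell[K],\qquad
\Sa[K](x)=\exp\Big(\inf_{\theta\in\R^d}\{\Gamma[K](\theta)-\theta^\top x\}\Big).
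\end{equation}

The usual method first minimizes $K(\theta)-\theta^\top x$ and then adds corrections. Those corrections include graphs with bridges, whose values can involve growing powers of $d$. In (\ref{saddle}) the corrections are added before the minimization, which accounts for all such graphs at once.

\subsection{Accuracy in arbitrary dimension}

For finitely supported $f$, write $(g*f)(x)=\sum_\xi f(\xi)g(x-\xi)$.

\begin{theorem}\label{thm:saddle}
There is an absolute constant $C_0$ with the following property. Let $K_0$ be a sum of Gaussian and Poisson components with $\nabla^2K_0\succeq H_0\succ0$ on $\R^d$. Let $\kappa_1,\dots,\kappa_U$ be finite components with mass functions $f_1,\dots,f_U$, and put $K=K_0+\sum_u\kappa_u$. Suppose that every jump $v$ of every component satisfies $v^\top H_0^{-1}v\le\delta^2$, and that $C_0k^3\delta^2\le e^{-1}$. Then $\frac12\nabla^2K\preceq\nabla^2\Gamma[K]\preceq2\nabla^2K$, and for every $x\in\R^d$,
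\[
\big|\log\Sa[K](x)-\log(\Sa[K_0]*f_1*\dots*f_U)(x)\big|\le U\,(C_0k^3\delta^2)^k .
\]
\end{theorem}

If $K_0(\theta)=\frac12\theta^\top H_0\theta$, then $\Sa[K_0]$ is exactly the $N(0,H_0)$ density. The theorem then approximates the density of a sum of independent vectors plus Gaussian noise, with a relative error that is uniform over $\R^d$. Neither $d$ nor the covariance of the sum enters the bound.

\section{Computing the likelihood of the MAT-INAR($p$) model}\label{sec:alg}

Fix a size bound $N$ and an accuracy $\eta\in(0,1/2]$. We assume that
\begin{equation}\label{cond}
\lambda\ge C_1\beta k^6,\qquad k=\lceil10\log(N/\eta)\rceil,
\end{equation}
where $C_1$ is a sufficiently large absolute constant. The algorithm has three steps.

{\bf Step 1}: For each row (\ref{row}), form
\begin{equation}\label{K}
K(\theta)=\sum_{j=1}^n\big\{\lambda_j(e^{\theta_j}-1)+e^{-k(\theta_j+3)}\big\}
+\sum_{u=1}^U\log\sum_{\|\xi\|_1\le5\beta+k}f_u(\xi)e^{\theta^\top\xi}.
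\end{equation}

{\bf Step 2}: Minimize the convex function $\Gamma[K](\theta)-\theta^\top w$ over $[-1,1]^n$. The sums (\ref{gamma}) are estimated by the Monte Carlo method of Section~\ref{app:alg}.

{\bf Step 3}: If some computed minimizer lies outside $[-7/8,7/8]^n$, decline. Otherwise return the sum of the minima as the estimate of $\log\Li$.

The function (\ref{K}) is the cumulant generating function of $W$ with two small changes. Very large families are omitted, and the term $e^{-k(\theta_j+3)}$ keeps the Hessian bounded below. Let $\hat\theta(w)$ be the minimizer of $\Gamma[K](\theta)-\theta^\top w$ over all of $\R^n$.

\begin{theorem}\label{thm:row}
Assume (\ref{cond}), and consider a row with $n$, $U$ and all $\lambda_j$ at most $N$.
\begin{enumerate}
\item[(i)] If $w\in\Z^n$ and $\|\hat\theta(w)\|_\infty\le1$, then $|\log\Sa[K](w)-\log f(w)|\le10Ne^{-k}$.
\item[(ii)] If $W$ has mass function $f$, then $P(\|\hat\theta(W)\|_\infty>3/4)\le4Ne^{-k}$.
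\end{enumerate}
\end{theorem}

Call a sample \emph{regular} for a parameter value if $\|\hat\theta\|_\infty\le3/4$ for all rows and times. The following is the main result.

\begin{theorem}\label{thm:alg}
Assume (\ref{cond}). Steps 1--3 can be implemented in randomized time polynomial in $N$ and $1/\eta$ so that the following hold.
\begin{enumerate}
\item[(i)] For every input of size at most $N$, with probability at least $1-\eta$, the algorithm either returns $\log\Li$ with error at most $\eta$, or declines and the sample is not regular.
\item[(ii)] Let the sample be generated by (\ref{model}) at the given parameter value, from any initial values. The probability that the input has size at most $N$ and the sample is not regular is at most $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) holds at every parameter value that satisfies (\ref{cond}), whatever the origin of the data. Part (ii) tolerates some misspecification. Suppose that the true conditional law of each row always has $\chi^2$-divergence at most $N^5-1$ from $f$. By Theorem~\ref{thm:row}(ii) and the Cauchy--Schwarz inequality, the probability in (ii) is still at most $N^2(4N^6e^{-k})^{1/2}\le\eta$.
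\end{remark}

\section{Hardness below the threshold}\label{sec:hard}

We use the learning with errors (LWE) assumption with polynomial modulus. Let $\nu$ be a size parameter, and let $q$ be a prime between $\nu^c$ and $2\nu^c$. Let $M\in\Z_q^{\nu^2\times\nu}$ and $s\in\Z_q^\nu$ be uniform, and let $e$ have independent $N(0,\nu)$ entries rounded to integers. The assumption is that, for every constant $c\ge2$, no randomized polynomial-time algorithm distinguishes $(M,Ms+e\bmod q)$ from a uniform pair with constant advantage. \citet{Regev2009} derived it from the worst-case quantum hardness of approximate lattice problems.

\begin{theorem}\label{thm:hard}
Assume LWE. Consider the stationary MAT-INAR(1) models with $m=5$, $\|A_1\|_F=1$ and
\[
\lambda\ge\max\{1,\ \beta/(400\log n)\}.
\]
No randomized algorithm with running time polynomial in $N$ approximates $\Li$ within a factor of two, with probability at least $2/3$ over a stationary sample of length $T=2$, for all these models. This remains true within the subclass $\lambda=1$, and within the subclass $\lambda\ge n^{1-\alpha}$ for any fixed $\alpha>0$.
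\end{theorem}

Theorems~\ref{thm:alg} and~\ref{thm:hard} concern the same task, and their conditions differ by a polylogarithmic factor. Since $\beta\le n$, they also give the exact exponent for unrestricted coefficient matrices when $N$ is polynomial in $n$. On data from the model, the likelihood is computable at count level $n^{1+\alpha}$, and under LWE it is not computable at count level $n^{1-\alpha}$.

The next result shows that the option to decline cannot be removed.

\begin{proposition}\label{prop:np}
Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm approximates $\Li$ within a factor of two on all samples, even for stationary models with $\beta=3$ and $\lambda=n$.
\end{proposition}

\section{Conclusions}\label{sec:con}

For independent Poisson innovations and data from the model, the MAT-INAR($p$) likelihood can be computed in polynomial time once the count level exceeds the mean family size by a polylogarithmic factor. Under LWE, this condition cannot be improved by more than such a factor.

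Several questions remain. We have not optimized the constants or the power of the logarithm, and we make no claim about numerical performance. The algorithm evaluates the likelihood, and its global maximization is a separate problem. The case in which $\beta$ and $\lambda$ are both bounded lies inside the polylogarithmic window and is not decided here. Dependent and overdispersed innovations also deserve study.

\newpage
\appendix
\begin{center}{\Large\bf Supplement Material}\end{center}

The letter $C$ denotes absolute constants that may change from line to line. The constant $C_0$ is chosen large in terms of these, and then $C_1$ is chosen large in terms of $C_0$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the operator norm.

\section{Proof of Theorem~\ref{thm:saddle}}

Assume throughout that $C_0k^3\delta^2\le e^{-1}$, and put $\rho=(C_0k^3\delta^2)^{-1/2}\ge\sqrt e$.

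\subsection{A bound for bridgeless graphs}

Let $S$ be a positive semidefinite matrix. A real tensor of order $r$ is \emph{$S$-bounded} if it is a finite sum $\sum_\omega a_\omega v_{\omega1}\otimes\dots\otimes v_{\omega r}$ with
\[
|v_{\omega i}|\le\delta,\qquad \sum_\omega|a_\omega|\,v_{\omega i}v_{\omega i}^\top\preceq S\qquad(i=1,\dots,r).
\]
If we delete a leg and multiply each $a_\omega$ by a number in $[-c,c]$, the result is $cS$-bounded. By the Cauchy--Schwarz inequality, an $S$-bounded matrix has operator norm at most $\|S\|$ and trace norm at most $\tr S$.

\begin{lemma}\label{lem:graph}
Consider a connected bridgeless multigraph of cycle rank $\ell\ge1$, with an $S_i$-bounded tensor at vertex $i$ and $\pm I$ on each edge. Suppose that it also has $q\ge0$ free legs, each contracted with a real vector of length at most one. If $q\ge2$, its value is at most
\[
2^\ell\delta^{2\ell+q-2}\prod_i\|S_i\|
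\]
in modulus. For every $q\ge0$, the same bound holds with any one factor $\|S_i\|$ replaced by $\tr S_i$.
\end{lemma}

\begin{proof}
We use two classical facts. First, a connected bridgeless multigraph can be built from any of its cycles by adding ears \citep{Robbins1939}. An ear is a path with new interior vertices whose two ends, possibly equal, lie in the graph built so far. Each ear raises the cycle rank by one.

Second, the real Grothendieck constant is less than $2$ \citep{Krivine1979}. In dual form this says that, for finite families $x_a$ and $y_b$ in a Euclidean unit ball, there are random signs with $x_a^\top y_b=2E(\sigma_a\sigma_b')$ for all $a,b$.

Suppose that the interior vertices of the last ear have no free legs. Each of them is then a matrix. Their product $M$ has norm at most the product of their $\|S_i\|$. Expand the tensors at the ends of the ear. The ear contributes $\pm v^\top Mv'$, where $v$ and $v'$ are the vectors on its two end legs. By the second fact,
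\[
v^\top Mv'=2\delta^2\|M\|\,E\{\sigma(v)\sigma'(v')\}.
\]
Absorb the signs into the coefficients of the end vertices, and delete the two legs. This removes the ear at the cost of a factor $2\delta^2\|M\|$ and preserves all remaining bounds $S_i$.

For the first assertion, absorb all but two free legs into the coefficients, at a cost of $\delta$ each. Regard the last two as one extra edge, and start the ear decomposition with a cycle through that edge. After the $\ell$ ears are removed in reverse order, there remains a product of matrices between two vectors of length at most one.

For the second assertion, absorb all free legs and start with a cycle through the chosen vertex. After $\ell-1$ ears are removed, there remains the trace of a product of matrices. Bound it by the trace norm of the chosen matrix times the operator norms of the others.
\end{proof}

\subsection{Taylor coefficients}

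Let $K$ be a nonnegative combination of components, and let $\kappa$ be a further Poisson or finite component. Fix a point $\theta_0$ at which $H=\nabla^2K(\theta_0)\succ0$ and all jumps of $K$ and $\kappa$ satisfy $v^\top H^{-1}v\le\delta^2$. We use the \emph{standard coordinates} $\psi$ given by $\theta=\theta_0+H^{-1/2}\psi$. In them the Hessian at the origin is $I$ and all jumps have length at most $\delta$. This change of coordinates alters $\Gamma_1$ by a constant and leaves the other $\Gamma_\ell$ unchanged.

Put $\tau=\tr\{H^{-1}\nabla^2\kappa(\theta_0)\}$. If $\kappa$ is finite, then $\tau\le\delta^2$. Write the Taylor series
\[
\Gamma_\ell[K+t\kappa](\psi)=\sum_{q,h\ge0}\Gamma_{\ell qh}(\psi)\,t^h,
\]
where $\Gamma_{\ell qh}$ is a homogeneous polynomial of degree $q$.

\begin{lemma}\label{lem:taylor}
Let $\ell\ge1$ and $\psi\in\mathbb C^d$ with $|\psi|\le1$. If $q\ge2$ or $h\ge1$, then
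\begin{equation}\label{coef}
|\Gamma_{\ell qh}(\psi)|\le(C\ell^3)^\ell C^{q+h}\delta^{2\ell+q-2}\tau^h .
\end{equation}
The other coefficients, except the constant term of $\Gamma_1$, satisfy (\ref{coef}) with an extra factor $d$. In particular, at $\theta_0$,
\begin{equation}\label{conseq}
\tfrac12H\preceq\nabla^2\Gamma[K]\preceq2H,\qquad
|\Gamma[K+\kappa]-\Gamma[K]-\kappa|\le C\tau,\qquad
\sum_{\ell=2}^k|\Gamma_\ell[K]|\le d .
\end{equation}
\end{lemma}

\begin{proof}
For a finite component, let $\bar\xi^{(b)}$ be independent centred copies of $\xi$ under the law proportional to $f(\xi)e^{\theta_0^\top\xi}$. They have length at most $\delta$. For $r\ge2$, the $r$th derivative of the component is the cumulant tensor
\begin{equation}\label{cum}
\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\;E\big(\bar\xi^{(\mathcal P(1))}\otimes\dots\otimes\bar\xi^{(\mathcal P(r))}\big).
\end{equation}
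Here $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$, and $\mathcal P(i)$ is the block containing $i$. Since $\sum_{\mathcal P}(|\mathcal P|-1)!\le r^r$, this tensor is bounded by $r^r$ times the Hessian of the component. The same is immediate for a Poisson component. Hence $\nabla^rK$ is $r^rI$-bounded for $r\ge3$, and $\nabla^r\kappa$ is $r^r\nabla^2\kappa$-bounded for $r\ge2$.

Expand each vertex in (\ref{gamma}) in powers of $\psi$ and $t$. Expand each inverse Hessian as a Neumann series about $I$, which only subdivides edges. For $\ell=1$, expand the log-determinant as a sum over cycles. In this way $\Gamma_{\ell qh}$ becomes a sum of connected bridgeless graphs of cycle rank $\ell$. Each has $q$ free legs carrying $\psi$, and $h$ vertices that come from $\kappa$.

Apply Lemma~\ref{lem:graph}. If $h\ge1$, use the trace at a vertex of $\kappa$. If $h=0$ and $q\le1$, use the trace at any vertex, which costs a factor $d$. Splitting $\psi$ into real and imaginary parts costs $2^q$. Apart from the possible factor $d$, we obtain
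\[
|\Gamma_{\ell qh}(\psi)|\le2^{\ell+q}\delta^{2\ell+q-2}\tau^h m_{\ell qh},
\]
where the numbers $m_{\ell qh}\ge0$ have the following generating function $m_\ell(z,y)=\sum m_{\ell qh}z^qy^h$. Put
\[
u_r(z)=\sum_{i\ge0}\frac{(r+i)^{r+i}}{i!}z^i\le\frac{e^rr!}{(1-ez)^{r+1}},\qquad \omega=(1+y)u_2(z)-u_2(0).
\]
Then $m_1=-\frac12\log(1-\omega)$. For $\ell\ge2$, $m_\ell$ is (\ref{gamma}) with the scalar $(1+y)u_r(z)$ at each vertex of order $r$ and $(1-\omega)^{-1}$ on each edge.

Take $z=y$ equal to a small absolute constant, so that $\omega\le1/2$ and $(1+y)u_r(z)\le C^rr!$. In (\ref{gamma}) there are at most $4^\ell$ sequences $(r_i)$. Each has fewer than $6\ell$ legs, and so at most $(6\ell)^{3\ell}$ pairings. Therefore $m_\ell(z,y)\le(C\ell^3)^\ell$, which proves (\ref{coef}).

For (\ref{conseq}), sum over $\ell\le k$ and use $C\ell^3\delta^2\le C/C_0$. The case $(q,h)=(2,0)$ gives the first bound, and the case $(0,0)$ gives the third. The case $(0,1)$, applied to $K+t\kappa$ in place of $K$, bounds $|\partial_t\Gamma[K+t\kappa]-\kappa|$ by $C\tau$ for $0\le t\le1$. This gives the second.
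\end{proof}

\subsection{Critical values}

\begin{lemma}\label{lem:crit}
Let $R_s(\phi)$ be holomorphic for $|s|<\rho$ and $\phi\in\mathbb C^d$ with $|\phi|<1$, and let $|R_s|\le0.01$ there. Then $F_s=\frac12\phi^\top\phi+R_s$ has a unique critical point in $|\phi|\le1/4$. Its critical value $\crit F_s$ is holomorphic in $s$ and at most $0.02$ in modulus. If $R_s$ is real at real arguments, the critical point is real for real $s$.
\end{lemma}

\begin{proof}
Cauchy's estimate along complex lines gives $|\nabla R_s|\le0.02$ for $|\phi|\le1/2$. A second application gives $\|\nabla^2R_s\|\le0.08$ for $|\phi|\le1/4$. So $\phi\mapsto-\nabla R_s(\phi)$ is a contraction of the latter ball. Its iterates from $0$ are holomorphic in $s$ and converge uniformly to a point of length at most $0.02$.
\end{proof}

We also need the standard formal identity for the effective action \citep[Chapter~3]{Etingof2024}. Let $V$ be a formal power series in $s$ that vanishes at $s=0$ and whose coefficients are polynomials in $\phi\in\R^d$. Put $F=\frac12\phi^\top\phi+V$, and let $\zeta\sim N(0,I)$. Then, as formal series in $s$,
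\begin{equation}\label{formal}
\log Ee^{V({\rm i}\zeta)}-\frac d2\log2\pi=\crit\Big\{F+\sum_{\ell\ge1}\Gamma_\ell[F]\Big\}.
\end{equation}
We recall the reason. By Wick's formula, $\log Ee^{V({\rm i}\zeta)}$ is the sum over connected graphs with vertices from $V$ and edges $-I$. Cutting the bridges exhibits each such graph as a tree of bridgeless pieces. A sum over trees with vertices from a function $R$ equals $\crit(\frac12\phi^\top\phi+R)$. Finally, the bridgeless pieces sum to $V+\sum_\ell\Gamma_\ell[F]+\frac d2\log2\pi$, once the vertices with two internal legs are summed into the inverse Hessian and the log-determinant.

\subsection{Adding one summand}

The Hessian bound in Theorem~\ref{thm:saddle} is (\ref{conseq}). It also holds for every partial sum $K_0+\kappa_1+\dots+\kappa_u$, so all the functions $\Gamma$ involved are strongly convex. Let $K$ now denote one such partial sum, and let $\kappa$, with mass function $f$, be the next component. It suffices to show that, for all $x$,
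\begin{equation}\label{step}
|\log\Sa[K+\kappa](x)-\log(\Sa[K]*f)(x)|\le\rho^{-2k}.
\end{equation}
Indeed, convolution with a nonnegative function preserves uniform bounds on ratios, so the theorem follows by induction.

Translating $f$ and $x$ together, we may assume that $0$ is a support point. Let $\theta_0$ solve $\nabla\Gamma[K](\theta_0)=x$, and use standard coordinates at $\theta_0$. Then $|\xi|\le\delta$ on the support. Let $E_0$ be expectation under the law of $\xi$ tilted at $\theta_0$, and put $\bar\kappa(\psi)=\log E_0e^{\xi^\top\psi}$. Let $\bar K$ be $K$ minus its first-order Taylor polynomial. For a complex parameter $s$, define
\begin{align*}
G_s(\phi)&=s^{-2}\bar K(s\phi)+\sum_{\ell=1}^k\sum_{q\ge2}s^{2\ell+q-2}\Gamma_{\ell q0}(\phi),\\
\Delta_s(\phi)&=\bar\kappa(s\phi)+\sum_{\ell=1}^k\sum_{q\ge0,\,h\ge1}s^{2\ell+q+2h-2}\Gamma_{\ell qh}(\phi).
\end{align*}
None of the coefficients that carry the factor $d$ appears here.

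Let $|s|<\rho$ and $|\phi|<1$, so that $|s|\delta\le(C_0k^3)^{-1/2}$. For $q\ge3$, the term of degree $q$ in $\bar K(\phi)$ is at most $C^q\delta^{q-2}$ in modulus, because $\nabla^qK$ is $q^qI$-bounded. Together with (\ref{coef}) and $\tau\le\delta^2$, this bounds each of
\[
|G_s(\phi)-\tfrac12\phi^\top\phi|,\qquad|\Delta_s(\phi)|,\qquad|s\xi^\top\phi|
\]
by $CC_0^{-1/2}\le0.005$. By Lemma~\ref{lem:crit}, the function
\[
D(s)=\crit(G_s+\Delta_s)-\log E_0\exp\{\crit(G_s+s\xi^\top\phi)\}
\]
is holomorphic in $|s|<\rho$, and $|D|\le1$ there.

At $s=1$ the critical points are real, so by convexity they are the global minimizers in (\ref{saddle}). Both logarithms in (\ref{step}) exceed the corresponding terms of $D(1)$ by $\Gamma[K](\theta_0)-\theta_0^\top x+\kappa(\theta_0)$. Hence the left side of (\ref{step}) equals $|D(1)|$.

We claim that $D(s)=O(s^{2k})$ as $s\to0$. Put
\[
F^0(\phi)=s^{-2}\bar K(s\phi)-\sum_{\ell=1}^ks^{2\ell-1}\Gamma_{\ell10}(\phi).
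\]
The $\Gamma_\ell$ ignore affine terms, and counting edges and vertices gives
\[
\Gamma_\ell[s^{-2}\bar K(s\,\cdot)](\phi)=s^{2\ell-2}\Gamma_\ell[\bar K](s\phi).
\]
The same holds with $\bar K+s^2\bar\kappa$ in place of $\bar K$. In particular, the terms with $\ell>k$ are $O(s^{2k})$.

Apply (\ref{formal}) to $F=F^0+s\xi^\top\phi$ and to $F=F^0+\bar\kappa(s\phi)$. Up to $O(s^{2k})$, the functions in braces are
\[
c(s)+G_s+s\xi^\top\phi\qquad\text{and}\qquad c(s)+G_s+\Delta_s,
\]
with the same constant $c(s)=\sum_{\ell\le k}s^{2\ell-2}\Gamma_{\ell00}$. A change of order $s^{2k}$ in a function changes its formal critical value by $O(s^{2k})$. Moreover $e^{\bar\kappa(s\phi)}=E_0e^{s\xi^\top\phi}$, and the Gaussian expectation in (\ref{formal}) is linear. This proves the claim.

The Schwarz lemma now gives $|D(1)|\le\rho^{-2k}$, which is (\ref{step}). \qed

\section{Proof of Theorem~\ref{thm:row}}

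Write $\epsilon=e^{-k}\le(\eta/N)^{10}$. Let $K_0=\sum_jK_{0j}(\theta_j)$ be the first sum in (\ref{K}). We have $K_{0j}''\ge e^{-4}\lambda$ everywhere. For $\theta_j\ge-4$ this comes from the Poisson term, and for $\theta_j\le-4$ it comes from $e^k\ge N$. Theorem~\ref{thm:saddle} therefore applies with
\begin{equation}\label{delta}
H_0=e^{-4}\lambda I,\qquad\delta^2=e^4\max(10\beta+2k,\,k^2)/\lambda\le C/(C_1k^4).
\end{equation}
Its error is at most $U\epsilon$.

Call a family \emph{large} if $\|\xi\|_1>5\beta+k$. Tilt $f_u$ by any $\theta\in[-1,1]^n$. Given $\chi_0=1$, the coordinates remain independent Bernoulli variables, and their means sum to at most $e\beta$. By Chernoff's bound,
\begin{equation}\label{large}
P_\theta(\xi_u\text{ is large})\le\exp\{(e-1)e\beta-5\beta-k\}\le\epsilon .
\end{equation}

\subsection{The innovations}

Only connected graphs occur in (\ref{gamma}), so $\Sa[K_0](x)=\prod_jg_j(x_j)$ with $g_j=\Sa[K_{0j}]$. Put $\vartheta_j=-(\log g_j)'$. By Legendre duality and (\ref{conseq}),
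\begin{equation}\label{curv}
0<\vartheta_j'\le2e^4/\lambda .
\end{equation}
Let $\pi_j$ be the Poisson($\lambda_j$) mass function.

\begin{lemma}\label{lem:base}
For all integers $x$ we have $g_j(x)\ge e^{-2\epsilon}\pi_j(x)$. For integers $x\ge\lambda_j/6$ we have
\[
g_j(x)\le e^{4\epsilon}\pi_j(x),\qquad|\vartheta_j(x)-\log(x/\lambda_j)|\le0.1 .
\]
For $x<\lambda_j/6$ we have $\vartheta_j(x)<-3/2$. Finally, $\sum_{x\in\Z}g_j(x)\le e^{5\epsilon}$.
\end{lemma}

\begin{proof}
Write $K_{0j}=\Pi+\varrho$, where $\Pi(\theta)=\lambda_j(e^\theta-1)$ and $\varrho(\theta)=e^{-k(\theta+3)}$. Lemma~\ref{lem:taylor} applies to $\Pi$ at every $\theta\ge-6$, so $\Gamma[\Pi]$ is convex there. We first show that, for integers $x\ge e^{-5}\lambda_j$,
\begin{equation}\label{stirling}
\Big|\min_{\theta\ge-6}\{\Gamma[\Pi](\theta)-\theta x\}-\log\pi_j(x)\Big|\le2\epsilon,
\end{equation}
and that the minimizer is within $x^{-1/2}$ of $\theta_0=\log(x/\lambda_j)$.

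In standard coordinates at $\theta_0$, let $F_s(\phi)=s^{-2}\bar\Pi(s\phi)+\sum_{\ell\le k}s^{2\ell-2}\Gamma_\ell[\bar\Pi](s\phi)$, with the constant term of $\Gamma_1$ omitted. Since $d=1$, Lemma~\ref{lem:taylor} bounds every remaining coefficient, and Lemma~\ref{lem:crit} applies. This locates the minimizer and shows that the minimum equals
\[
x-\lambda_j-x\log(x/\lambda_j)-\tfrac12\log(2\pi x)+\crit F_1 .
\]
By (\ref{formal}), $\crit F_s$ agrees up to $O(s^{2k})$ with the logarithm of the classical saddlepoint series for $1/x!$. That is Stirling's series
\[
-\sum_{i\ge1}\frac{\mathsf B_{2i}}{2i(2i-1)}\Big(\frac{s^2}x\Big)^{2i-1},
\]
where the $\mathsf B_{2i}$ are the Bernoulli numbers. By Cauchy's estimate, the terms of $\crit F_s$ of degree at least $2k$ contribute at most $0.02\sum_{i\ge2k}\rho^{-i}\le\epsilon$ at $s=1$. The remainder of Stirling's series is at most its first omitted term. This is at most $(r/x)^r\le\epsilon$, where $r\in\{k,k+1\}$. So (\ref{stirling}) holds.

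For $\theta\ge-4$, apply (\ref{conseq}) with $\kappa=\varrho$, for which $\tau\le\delta^2\varrho$. It gives
\begin{equation}\label{barrier}
0\le\Gamma[K_{0j}]-\Gamma[\Pi]\le2\varrho .
\end{equation}
If $x\ge\lambda_j/6$, the minimizer in (\ref{stirling}) exceeds $-2$, and there $\varrho\le\epsilon$. This proves the upper bound on $g_j$.

For the lower bound we need $\Gamma[K_{0j}](\theta)\ge\log\pi_j(x)+\theta x-2\epsilon$ for all $\theta$ and all integers $x\ge0$. Let $\theta\ge-4$. If $x\ge e^{-5}\lambda_j$, the inequality follows from (\ref{stirling}) and (\ref{barrier}). It extends to smaller $x$ because $\pi_j(x)e^{\theta x}$ increases up to $x=\lambda_je^\theta$. Now let $\theta\le-4$. Then $\varrho\ge e^k$ and $K_{0j}''\le2k^2\varrho$, so (\ref{conseq}) gives
\[
\Gamma[K_{0j}]\ge\Pi+\varrho-\tfrac12\log(4\pi k^2\varrho)-1\ge\Pi\ge\log\pi_j(x)+\theta x .
\]

For integers $x\ge\lambda_j/6$, the two bounds show that $\log\{g_j(x)/g_j(x+1)\}$ is within $6\epsilon$ of $\log\{(x+1)/\lambda_j\}$. With (\ref{curv}), this gives the estimate of $\vartheta_j(x)$. Since $\vartheta_j$ increases and $\log6>1.7$, we have $\vartheta_j<-3/2$ to the left of $\lceil\lambda_j/6\rceil$. There $g_j$ decays geometrically from a value at most $2e^{-\lambda/3}$. So the left tail has mass at most $\epsilon$, and the last assertion follows.
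\end{proof}

\subsection{Completion of the proof}

Let $f_u^\circ$ be $f_u$ with the large families removed, and put $g=\Sa[K_0]*f_1^\circ*\dots*f_U^\circ$. By Theorem~\ref{thm:saddle}, $|\log g-\log\Sa[K]|\le U\epsilon$ on $\R^n$. Let $Q_w$ be the law of $(\xi_u)$ proportional to
\[
\prod_uf_u^\circ(\xi_u)\prod_jg_j(X_j),\qquad X=w-\sum_u\xi_u .
\]
Its normalizing constant is $g(w)$.

Write $\hat\theta=\hat\theta(w)$, and let $e_j$ be the $j$th unit vector. For real $h$, (\ref{saddle}) gives $\Sa[K](w+he_j)\le\Sa[K](w)e^{-h\hat\theta_j}$. Together with (\ref{curv}), this yields
\[
E_{Q_w}e^{-h\vartheta_j(X_j)-e^4h^2/\lambda}
\le E_{Q_w}\frac{g_j(X_j+h)}{g_j(X_j)}
=\frac{g(w+he_j)}{g(w)}\le2e^{-h\hat\theta_j}.
\]
Taking $h=\pm\lambda/(4e^4)$ and using Markov's inequality, we get
\begin{equation}\label{conc}
Q_w\big(|\vartheta_j(X_j)-\hat\theta_j|>\tfrac12\big)\le4e^{-\lambda/(16e^4)}\le\epsilon .
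\end{equation}

\emph{Lower bound in (i).} By (\ref{conc}) and Lemma~\ref{lem:base}, with $Q_w$-probability at least $1-n\epsilon$ we have $X_j\ge\lambda_j/6$ for all $j$. On this event $\pi_j(X_j)\ge e^{-4\epsilon}g_j(X_j)$. Hence
\[
f(w)\ge e^{-4n\epsilon}(1-n\epsilon)g(w)\ge e^{-7N\epsilon}\Sa[K](w).
\]

\emph{Upper bound in (i).} Split $f(w)$ according to the set $I$ of individuals whose families are large. Let $\kappa_u$ be the component of $f_u^\circ$, and put $K_I=K-\sum_{u\in I}\kappa_u$. By Lemma~\ref{lem:base}, and by Theorem~\ref{thm:saddle} applied to $K_I$,
\[
f(w)\le e^{(2n+U)\epsilon}\sum_I\ \sum_{\xi_u\text{ large},\,u\in I}\ \prod_{u\in I}f_u(\xi_u)\;\Sa[K_I]\Big(w-\sum_{u\in I}\xi_u\Big).
\]
Bound each infimum in $\Sa[K_I]$ by the value at $\hat\theta$. Repeated use of (\ref{conseq}) gives $\Gamma[K_I]\le\Gamma[K]-\sum_{u\in I}\kappa_u+|I|$. By (\ref{large}),
\[
e^{-\kappa_u(\hat\theta)}\sum_{\xi\text{ large}}f_u(\xi)e^{\hat\theta^\top\xi}\le2\epsilon .
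\]
Therefore $f(w)\le e^{(2n+U)\epsilon}(1+2e\epsilon)^U\Sa[K](w)\le e^{10N\epsilon}\Sa[K](w)$.

\emph{Part (ii).} Under (\ref{row}), let $\mathcal G$ be the event that no family is large and $|\log(X_j/\lambda_j)|\le0.1$ for all $j$. By (\ref{large}) and Poisson tail bounds, $P(\mathcal G^c)\le(U+n)\epsilon$. On $\mathcal G$ we have $|\vartheta_j(X_j)|\le0.2$ for all $j$. So if $|\hat\theta_j(w)|>3/4$ for some $j$, then (\ref{conc}) and Lemma~\ref{lem:base} give
\[
P(\mathcal G,\,W=w)\le e^{2n\epsilon}g(w)\,\epsilon .
\]
Sum over such $w$, using $\sum_{w\in\Z^n}g(w)\le e^{5n\epsilon}$. The total probability is at most $(U+n+2)\epsilon\le4N\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

There are at most $N^2$ rows. Part (ii) follows from Theorem~\ref{thm:row}(ii), applied conditionally on the past, and a union bound. The errors in Theorem~\ref{thm:row}(i) sum to at most $10N^3e^{-k}\le\eta/2$. It remains to implement Step 2. Below, ``polynomial'' means polynomial in $N$ and $1/\eta$, and arithmetic is carried out with polynomially many bits.

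Fix $\theta\in[-1,1]^n$. The mass, mean and covariance of each tilted $f_u^\circ$ can be computed by dynamic programming over the number of ones. This gives $K$, $H$ and $\Gamma_1$. By (\ref{large}), these laws can also be sampled by rejection from the untruncated tilted laws. Pass to standard coordinates at $\theta$. For $2\le\ell\le k$, we construct an unbiased estimate of $\Gamma_\ell$ in three stages.

\emph{Sampling a graph.} Draw the sequence $(r_i)$ in (\ref{gamma}) uniformly, and then draw a uniform pairing. Return zero unless the graph is connected and bridgeless. The importance weight is at most $4^\ell(6\ell)^{3\ell}/\prod_ir_i!$.

\emph{Sampling the tensors.} Treat the vertices independently. At a vertex of order $r$, keep the $2n$ Poisson terms exactly. For each $u$, replace (\ref{cum}) by the average of $r^2U$ independent draws of the following kind. Choose a uniform map from $\{1,\dots,r\}$ to itself, and let $\mathcal P$ be its partition into $b$ fibres. Draw $b$ copies of $\bar\xi$, and give their tensor product the coefficient
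\[
(-1)^{b-1}\,r^r\,(b-1)!\,(r-b)!/r! .
\]
The draw is unbiased, and the coefficient is at most $r^r$ in modulus.

On each leg, the sum over $u$ of the empirical second-moment matrices has mean squared Frobenius error at most $U\delta^4/(r^2U)\le r^{-2}$. Let $\Theta$ be the sum of these $r$ Frobenius errors. The sampled tensor is $r^r(1+\Theta)I$-bounded, and $E(1+\Theta)^2\le4$. It has polynomially many terms, and the logarithm of their number is at most $Ck$.

\emph{Removing the ears.} Follow the proof of Lemma~\ref{lem:graph}, but replace the random signs by the identity
\[
v^\top Mv'=E\{(v^\top\zeta)(\zeta^\top Mv')\},
\]
with a fresh $\zeta\sim N(0,I)$ for each ear. That is, compute $M$, draw $\zeta$, and multiply the coefficients at the two ends by $v^\top\zeta$ and $\zeta^\top Mv'$. Finish by computing the trace along the last cycle. This takes polynomial time and preserves the expectation.

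By the usual bound on Gaussian maxima, the product $\max_v|v^\top\zeta|\cdot\max_{v'}|\zeta^\top Mv'|$ has conditional $L^2$ norm at most $Ck\delta^2\|M\|$. There are $\ell-1$ ears. So the whole estimate has $L^2$ norm at most
\[
4^\ell(6\ell)^{3\ell}\cdot n\,(Ck\delta^2)^{\ell-1}\prod_i\frac{2r_i^{r_i}}{r_i!}
\le Cn\ell^3(Ck^4\delta^2)^{\ell-1}\le Cn,
\]
where the last step uses (\ref{delta}). Medians of averages therefore evaluate $\Gamma[K](\theta)$ in polynomial time, to any inverse-polynomial accuracy and with exponentially small failure probability.

By Theorem~\ref{thm:saddle}, the Hessian of $\Gamma[K]$ on the cube lies between $I$ and $LI$, where $L=CN^2$. Finite differences thus give the gradient to any inverse-polynomial accuracy. An exact projected gradient step of length $1/L$ contracts distances by the factor $1-1/L$. Hence polynomially many inexact steps find the minimizer over the cube to any inverse-polynomial accuracy.

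If the sample is regular, all the computed points lie in $[-7/8,7/8]^n$, and the algorithm does not decline. Conversely, suppose that a computed point lies in this smaller cube. Then the exact minimizer over $[-1,1]^n$ is interior and equals $\hat\theta$. So Theorem~\ref{thm:row}(i) applies, and the minimum can be evaluated within $\eta/(2N^2)$. A union bound over all evaluations completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:hard} and Proposition~\ref{prop:np}}

In both proofs $p=1$ and $m=5$. We take $a_{i5}=1/2$ for $i\le4$, and all other entries of $A$ are zero. Then $\|A\|_F=1$ and $A^2=0$. Row 5 consists of innovations alone, and the other rows are driven by its previous value. So the model is stationary for every $B$, and a stationary sample is easy to simulate.

\subsection{Proof of Theorem~\ref{thm:hard}}

We test whether a short lattice vector can hide in random noise, an idea of \citet{GG2000}. Fix an integer $a\ge0$, put $\lambda=\nu^a$, and take $c=a+9$ in the LWE assumption. Given a challenge $(M,b)$, compute a matrix $F$ with entries in $\{0,\dots,q-1\}$ whose kernel modulo $q$ is the column span of $(M,b)$. Let
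\[
\mathcal K=\{x\in\Z^{\nu^2}:Fx\equiv0\bmod q\}.
\]
In the LWE case, with probability $1-o(1)$, $\mathcal K$ contains the nonzero vector $e$ with $\|e\|_\infty\le\nu$. In the uniform case, a fixed vector that is nonzero modulo $q$ lies in the span with probability at most $q^{\nu+1-\nu^2}$. So $\mathcal K$ has no nonzero vector with $\|x\|_\infty\le q/8$, except with probability at most $2^{-\nu^2}q^{\nu+1}=o(1)$.

\emph{A system with coefficients zero and one.} Introduce integer variables $x'$, and evaluate $Fx-qx'$ by doublings and additions, with $O(\nu^4\log q)$ operations. Express each operation through equations $z+z'=0$ and $z+z'+z''=0$ in distinct variables, each equation defining one new variable. A value is copied by two negations, so we can arrange that every variable occurs in at most three equations. This count includes the equations $z=0$ that we add for the outputs.

For large $\nu$ we obtain a matrix $B_0\in\{0,1\}^{D'\times D}$ with $D,D'\le\nu^5$ and column sums at most three. Projection on the $x$-coordinates maps its integer kernel bijectively onto $\mathcal K$. In the LWE case, the kernel vector $v$ that projects to $e$ has polynomially bounded entries.

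\emph{The model.} Stack $r=\lceil100\lambda\log\nu\rceil$ copies of $B_0$, and pad with zeros to get a square matrix $B$ of order $n=\max(rD',D)$. In row 5, give the columns of the $x$-coordinates the innovation mean $\nu^{a+8}$. Give the rest of the first $D$ columns the mean $\nu^{c'}$, for a large constant $c'$ depending on $a$. All other innovation means equal $\lambda$.

Then $\beta\le3r\le400\lambda\log n$ and $n\le\nu^{a+6}$. The choice $a=0$ gives $\lambda=1$, and a large $a$ gives $\lambda\ge n^{1-\alpha}$. With probability $1-o(1)$, a sample has size polynomial in $\nu$.

\emph{The test.} Simulate a stationary pair $(Y_1,Y_2)$. Keep the part $Z$ of $A\circ_LY_1$ that lies in the first four rows and the first $D$ columns. Given $Y_1$, its entries are independent Binomial$(y_h,1/2)$ variables, where $y_h$ is entry $(5,h)$ of $Y_1$. With probability $1-o(1)$, every $y_h$ with $h\le D$ is within a factor of two of its mean. Since $B$ has entries zero and one, the right thinning is deterministic. So the numerator of
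\[
\mathcal R=P(Z\mid Y_1,Y_2)=P(Z,Y_2\mid Y_1)/\Li
\]
is an explicit product. An approximation of $\Li$ therefore gives one of $\mathcal R$.

Consider the uniform case. In each of the four rows, average the $r$ copies of each equation, subtract $\lambda$ and round. By Bernstein's inequality, this recovers $B_0z$ for every row $z$ of $Z$, except with probability at most $8D'e^{-r/(10\lambda)}=o(1)$. The $x$-coordinates of $z$ lie between $0$ and $2\nu^{a+8}\le q/8$, so $B_0z$ determines $z$. Thus some function of the data equals $Z$ with probability $1-o(1)$. It follows that $\mathcal R\to1$ in probability.

Consider the LWE case. Adding $v$ to the first row of $Z$ does not change the conditional law of $Y_2$. Along a line in direction $v$, the maximum of a finitely supported function is at most its total variation. Writing $\mu$ for the law of the first row of $Z$ given $Y_1$, we obtain
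\[
E(\mathcal R\mid Y_1)\le\sum_{Y_2}\max_ZP(Z,Y_2\mid Y_1)
\le\sum_z|\mu(z+v)-\mu(z)|\le\sum_{h\le D}\frac{2|v_h|}{\sqrt{y_h}} .
\]
The $x$-coordinates contribute $O(\nu^3/\nu^4)$, and the others contribute $o(1)$ when $c'$ is large. So $\mathcal R\to0$ in probability.

Answer ``uniform'' when the approximation of $\mathcal R$ is at least $1/4$. An algorithm as in the theorem makes this answer correct with probability at least $2/3-o(1)$ in both cases. That contradicts LWE. \qed

\subsection{Proof of Proposition~\ref{prop:np}}

Let $G$ be a cubic graph with $n$ edges. Let $B$ be its edge--vertex incidence matrix, padded with zero columns, so that $\beta=3$. Give all innovations the mean $\lambda=n$. Let $Y_1$ have the entry $y=5\lambda^3$ in each vertex column of row 5 and zeros elsewhere, and let all entries of $Y_2$ equal one.

In each of the first four rows, the unobserved vector must be the indicator of an independent set $I$ of $G$. Relative to the empty set, its weight is $y^{|I|}\lambda^{-3|I|}=5^{|I|}$. Hence $\Li$ is an explicit factor times $(\sum_I5^{|I|})^4$. \citet{Sly2014} proved that, unless ${\rm NP}={\rm RP}$, the sum $\sum_Iz^{|I|}$ over the independent sets of a cubic graph cannot be approximated within a constant factor in randomized polynomial time for any fixed $z>4$. \qed

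\end{document}
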